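# Sparse Dueling Bandits without the Sparsity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Borda winner of a dueling bandit can be found quickly if it is assumed to differ from each close rival mainly against $k$ opponents. Without an assumption, no such saving is possible. We ask how much of the saving remains if nothing is assumed, and a ranking must be correct only on those pairs of arms that happen to satisfy the assumption. These are the pairs that are $(\gamma,k)$-approximately sparse with margin $\epsilon$, and the pairs whose Borda scores differ by at least $R$. The difficulty is that cheap sparse comparisons can form cycles. We prove that, up to logarithmic factors, the minimax sample complexity for $n$ arms is
$$\frac{n^2}{\epsilon^2}\,\min\Big\{n,\ k+\gamma n+\frac{\epsilon}{R}\Big\},$$
against $n^3/\epsilon^2$ for estimating all scores. Thus exact sparsity can be exploited without being assumed, while approximate sparsity with constant $\gamma$ cannot. The same algorithm also ranks arms by entrywise dominance at the optimal rate, with no monotonicity assumption.

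## 1 INTRODUCTION

In a dueling bandit, a learner repeatedly picks two of $n$ arms and observes which one wins a noisy comparison. The Borda score of an arm is its chance of beating a random opponent. Ranking by this score makes sense for every preference matrix, but it can be expensive. If two arms differ by $\epsilon$ against a single opponent, separating their scores takes about $n^2/\epsilon^2$ duels with random opponents.

Jamieson, Katariya, Deshpande and Nowak (2015) observed that finding that opponent takes only about $n/\epsilon^2$ duels. Their algorithm, SECS, assumes that every other arm either trails the winner by a wide margin or differs from it in an approximately sparse way. They also showed that an algorithm which finds the Borda winner of every matrix cannot achieve this saving. A user must therefore either trust the assumption or pay the full price.

This paper studies a third option, which is to move the assumption into the guarantee. Say that one arm *clearly beats* another if it has the higher score and the pair satisfies the assumption of SECS. We ask for a ranking that respects every such pair, or just for an arm that nothing clearly beats. Both exist for every matrix. If the assumption holds, the only unbeaten arm is the Borda winner. If it fails, the output is still close to the best score and cannot be improved by a sparse comparison.

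A fast test for sparse pairs does not solve this problem. Such a test also reports victories on pairs that only look sparse. Its reports can form cycles, and deciding where to break a cycle can cost as much as estimating the scores.

Our results are the following.

- An algorithm that ranks the arms of an arbitrary matrix consistently with all clear victories. For exact sparsity and constant $R$, it uses about $nk/\epsilon^2$ duels per arm.
- A lower bound that matches the algorithm in all parameters up to logarithmic factors, even for finding one unbeaten arm. At the tolerance $\gamma=1/3$ of SECS, the saving disappears entirely.
- A proof that an algorithm which spreads its duels evenly over the arms saves nothing at high confidence, even for exact sparsity with $k=1$.
- A near-optimal algorithm for ranking by entrywise dominance when the rows of the matrix need not be totally ordered.

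## 2 PROBLEM SETUP

Arm $i$ wins a duel with arm $j$ with probability $p_{i,j}=1-p_{j,i}$, independently of other duels, and $p_{i,i}=1/2$. The Borda score is $s_i=\frac1{n-1}\sum_{j\ne i}p_{i,j}$, and arm $1$ has the largest score. The *Borda reduction* estimates $s_i$ by dueling $i$ with uniformly random opponents.

For an ordered pair $(i,j)$, write $d_\omega=p_{i,\omega}-p_{j,\omega}$. Following Jamieson et al., define the partial gap and the discrepancy on $\Omega\subseteq[n]$ by
$$\Delta_{i,j}(\Omega)=\sum_{\omega\in\Omega\cup\{i,j\}}d_\omega,\qquad \nabla_{i,j}(\Omega)=\sum_{\omega\in\Omega\setminus\{i,j\}}|d_\omega| .$$
The full gap is $\Delta_{i,j}([n])=(n-1)(s_i-s_j)$. Fix parameters $k\in[n]$, $\gamma\in[0,1]$, $\epsilon\in(0,k]$ and $R\ge\epsilon/(n-1)$.

**Definition 1.** Arm $i$ *clearly beats* arm $j$, written $i\succ j$, if at least one of the following holds.

1. $\Delta_{i,j}([n])\ge\epsilon$, and some $\Omega$ with $|\Omega|\le k$ satisfies
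$$\Delta_{i,j}(\Omega)\ge\epsilon\qquad\text{and}\qquad\max_{|\Omega'|\le k}\nabla_{i,j}(\Omega'\setminus\Omega)\le\gamma\,\Delta_{i,j}(\Omega).$$
2. $s_i-s_j\ge R$.

A ranking is *consistent* if $i$ precedes $j$ whenever $i\succ j$. An arm is *unbeaten* if no arm clearly beats it.

When $\Omega$ indexes the $k$ largest discrepancies, the last inequality in condition 1 is the $(\gamma,k)$-approximate sparsity of Jamieson et al. The case $\gamma=0$ is exact sparsity, and taking $R>1$ switches condition 2 off. The Borda ranking is always consistent. Our bounds are stated in terms of
$$\rho=\frac kn+\gamma+\frac{\epsilon}{nR},\qquad W=\min\{1,\rho\}\,\frac{n^2}{\epsilon^2}.$$
The notation $\tilde O$ hides a fixed power of $\log(n+1/\epsilon)$.

The earlier methods we know either assume structure or pay for accurate scores. SECS assumes that each pair $(1,j)$ is $(1/3,k)$-approximately sparse or has score gap at least $R$. Its analysis charges $\tilde O(nk^2/\epsilon^2)$ duels for a close rival with partial gap $\epsilon$. Saad, Verzelen and Carpentier (2023) assume that the rows are totally ordered entry by entry. They separate two rows at Euclidean distance $\epsilon$ with $\tilde O(n/\epsilon^2)$ samples.

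Assumption-free Borda ranking (Falahatgar et al., 2017; Heckel et al., 2019) yields a consistent ranking with $\tilde O(n^2/\epsilon^2)$ duels per arm. To our knowledge, this is the best previous bound for our problem. Approximate Pareto set identification (Auer et al., 2016; Kone, Kaufmann and Richert, 2023) also needs no assumption. However, it only has to reject arms that lose by a margin in every coordinate, so it need not respect a sparse victory.

## 3 MOTIVATION

### 3.1 Sparse Comparisons Can Cycle

Consider four strong arms that tie with one another and behave identically, except against four weak arms. Against those, their winning probabilities are
$$\frac34-\frac\epsilon3\begin{pmatrix}0&3&2&1\\1&0&3&2\\2&1&0&3\\3&2&1&0\end{pmatrix}.\tag{1}$$
Read the rows cyclically. Each gains $\epsilon$ on the previous row in one column and loses $\epsilon/3$ in the other three. So each arm has a $(1/3,1)$-approximately sparse advantage over its predecessor, although all four scores are equal. Raising a row by about $\epsilon/n$ per entry turns its advantage into a clear victory. Noticing such a change takes about $n^2/\epsilon^2$ duels.

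Exact sparsity does not remove the difficulty. In the analogous cycle of length $L$, the losses are $\epsilon/(L-1)$. For large $L$, every link is hard to distinguish from an exactly sparse victory. This is the classical mechanism by which ignoring small differences produces intransitive choices (Tversky, 1969).

However, a long cycle needs to be broken in only one place. If $h$ arms are spread around a cycle of $L$ groups, an algorithm can spend $L$ times its average effort on two adjacent groups. Section 4 shows that this accounting works for every matrix. The lower bound below comes from cycles of length about $1/\rho$.

### 3.2 Minimax Lower Bound

Call an algorithm *$\delta$-correct* if, on every matrix, it stops almost surely and returns an unbeaten arm with probability at least $1-\delta$. The first arm of a consistent ranking of $[n]$ is unbeaten, so lower bounds for this task also apply to ranking. Let $\tau$ be the number of duels, and let $C>0$ denote an absolute constant.

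**Theorem 1.** *Let $n\ge4$, $k\le n/2$, $\epsilon\le k/48$, $R\le1/12$ and $\delta\le1/8$. Let $h$ be an integer with $2\le h\le n/2$ and $h\ge\min\{18/\rho,\lfloor n/2\rfloor\}$. For every $\delta$-correct algorithm there is a matrix $P$, with at most $h$ arms within $2R$ of the best score, such that*
$$\mathbb E_P[\tau]\ge C\,hW\log(1/\delta).$$
*In particular, the worst case over all matrices is $\Omega(nW\log(1/\delta))$.*

Take $\gamma=1/3$, $k=1$, and constant $\epsilon$ and $R$. Under its assumption, SECS handles a constant number of contenders with $\tilde O(n)$ duels. Without the assumption, a constant number of contenders already forces $\Omega(n^2)$ duels, even to find an unbeaten arm.

When a saving is possible, it requires very uneven sampling.

**Proposition 1.** *Let $n\ge4$, $\epsilon\le1/48$, $R\le1/12$ and $\delta\le n^{-3}$, with any $k$ and $\gamma$. If a $\delta$-correct algorithm never uses an arm in more than $B$ duels, then $B\ge Cn^2\epsilon^{-2}\log(1/\delta)$.*

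Both results are proved in Appendix A.

## 4 ALGORITHM AND ANALYSIS

The algorithm, Ranking by Successive Thinning (RST), examines arms at several levels of precision. Put
$$K=\lceil\log_2n\rceil+2,\qquad t_0=\lceil\log_2(2K^2)\rceil,\qquad T=t_0+K.$$
To *read* an arm at level $t$ is to run a batch of about $2^tW$ duels, specified in Appendix B. The readings of $i$ and $j$ at levels up to $t$ determine whether $(i,j)$ is an arc of a directed graph $G_t$. An arc means that $i\succ j$ has not been ruled out. We design the readings so that, with high probability, these graphs have the following structure.

**Definition 2.** Directed graphs $G_0\supseteq\dots\supseteq G_T$ form a *ladder* for $\succ$ if:

- **(L1)** $i\succ j$ implies $(i,j)\in G_t$ for every $t$;
- **(L2)** $(i,j),(j,l)\in G_{t+1}$ implies $(i,l)\in G_t$, including when $i=l$;
- **(L3)** $G_0$ has no loops.

The graphs may still contain cycles. RST looks for a cut that clear victories cross in at most one direction. It starts with a band of $K$ layers between two sets of arms. By (L2), reading the band at the next level nearly doubles the number of layers, so the algorithm can keep the less populated half. The price per arm doubles while the number of arms halves, until the band is empty.

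> **Algorithm 1: RST.** Given $V\subseteq[n]$, read every arm of $V$ at levels $0,\dots,t_0$ and return Rank$(V)$. If $\rho>1/4$, instead estimate each $(n-1)s_i$ to within $\epsilon/3$ by the Borda reduction and sort.
>
> **Rank$(U)$.** If $|U|=1$, return $U$. Otherwise:
>
> 1. Pick $v\in U$. Let $\mathrm{dist}$ be the directed distance from $v$ in $G_{t_0}$ restricted to $U$, and let $B_a=\{\mathrm{dist}\le a\}$. If $|B_{K^2}|>(|U|+1)/2$, reverse the arcs of all graphs for steps 1–3 and recompute.
> 2. Choose $a\in\{0,K,\dots,(K-1)K\}$ with $|B_{a+K}|\le2|B_a|$. Set $f=\min\{K+1,(\mathrm{dist}-a)_+\}$, $q=K$ and $t=t_0$.
> 3. While the band $M=\{1\le f\le q\}$ is nonempty:
>    - Read the arms of $M$ at level $t+1$.
>    - Let $H$ contain all pairs $(i,j)\in U^2$ with $f(j)\le f(i)+1$, except pairs inside $M$ that are not in $G_{t+1}$. Let $g$ be the distance in $H$ from $\{f=0\}$.
>    - Choose $o\in\{0,q-1\}$ to minimize $|\{o<g\le o+q-1\}|$.
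>    - Set $f\leftarrow\min\{q,(g-o)_+\}$, then $q\leftarrow q-1$ and $t\leftarrow t+1$.
> 4. Let $S=\{f=0\}$. Return Rank$(U\setminus S)$ followed by Rank$(S)$, or the opposite order if the arcs were reversed.

Steps 1 and 2 are region growing in the style of Leighton and Rao (1999) and Seymour (1995). The readings use multilevel Monte Carlo (Giles, 2008). The new ingredients are step 3 and the construction of sparse tests that compose as in (L2).

**Theorem 2.** *For every matrix, every $V\subseteq[n]$ and every $\delta\le1/2$, with probability at least $1-\delta$, RST returns a consistent ranking of $V$ after*
$$\tilde O\big(|V|\,W\log(1/\delta)\big)$$
*duels.*

For $V=[n]$, this matches Theorem 1. If only one arm is wanted, weak arms can be screened out first.

**Corollary 1.** *Let $R\le1$, and let $h$ be the number of arms with $s_1-s_i<2R$. With probability at least $1-\delta$, an unbeaten arm can be found with $\tilde O((n/R^2+hW)\log(1/\delta))$ duels.*

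*Proof.* Estimate every score to within $R/4$. Let $V$ contain the arms whose estimate is less than $3R/2$ below the largest estimate. Then $|V|\le h$, and $V$ contains every arm with $s_1-s_i<R$. Return the first arm $j$ of a consistent ranking of $V$. Since $1\not\succ j$, we have $s_1-s_j<R$. An arm that clearly beat $j$ would have a higher score and hence lie in $V$, contradicting consistency. ∎

Consider the matrix $P_1$ of Jamieson et al., in which two strong arms differ by $\epsilon$ against one opponent. With $k=1$, $\gamma=0$ and $R=1/12$, Corollary 1 returns the Borda winner after $\tilde O(n/\epsilon^2)$ duels. This is the rate of SECS, now attained by an algorithm with a guarantee on every matrix. There is no conflict with their lower bound, because the output is certified only as unbeaten.

The three terms of $\rho$ have different sources.

- The term $k/n$ is the cost of searching for a sparse advantage.
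- The term $\gamma$ is the cost of tolerating a dense remainder. It is negligible for $\gamma\le k/n$ and erases the saving for constant $\gamma$.
- The term $\epsilon/(nR)$ is the cost of reconciling the two conditions of Definition 1. For example, take $k=1$, $\gamma=0$, constant $\epsilon$ and $R=n^{-1/2}$. Either condition alone can be respected with $\tilde O(n)$ duels per arm, but respecting both requires $\Omega(n^{3/2})$.

These are worst-case bounds. We have not optimized the logarithms or constants, and we report no experiments.

## 5 DOMINANCE WITHOUT MONOTONICITY

The procedure Rank uses only the ladder, so it applies to other relations. Say that $i$ *$\epsilon$-dominates* $j$ if $d_\omega\ge0$ for every $\omega$ and $\|d\|_2\ge\epsilon$.

**Theorem 3.** *Let $0<\epsilon\le\sqrt n$ and $\delta\le1/2$. For every matrix and every $V\subseteq[n]$, with probability at least $1-\delta$, a ranking of $V$ that respects all $\epsilon$-dominations can be found with $\tilde O(|V|\,n\epsilon^{-2}\log(1/\delta))$ duels. For $n\geq4$, $\epsilon\le1/48$ and $\delta\le1/8$, even finding one arm of $[n]$ that is not $\epsilon$-dominated requires $\Omega(n^2\epsilon^{-2}\log(1/\delta))$ expected duels in the worst case.*

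Saad et al. (2023) obtain this rate when all rows form a chain under dominance with consecutive distances $\epsilon$. Theorem 3 removes that assumption, although it takes $\epsilon$ as an input where their method adapts to the gaps. The proof is in Appendix C.

## A Proof of Lower Bound

Split the arms into a set $V$ of $h$ strong arms and a set $J$ of $m=n-h\ge n/2$ weak arms. Duels within either set are fair. For $i\in V$ and $\omega\in J$, let
$$p_{i,\omega}=\tfrac34+x_{i,\omega},\qquad|x_{i,\omega}|\le\tfrac1{16}.\tag{2}$$
Every strong row exceeds every weak row by at least $3/16$ in each entry. Since $3/16>2R$, the weak arms are clearly beaten and lie more than $2R$ below the best score.

Write $\mathrm{kl}$ for the Bernoulli divergence. For $p,p'\in[11/16,13/16]$,
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le7(p-p')^2.\tag{3}$$
We use Lemma 1 of Kaufmann et al. (2016). If $N_{i,j}$ counts the duels between $i$ and $j$, and the event $A$ is determined when the algorithm stops, then
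$$\sum_{i<j}\mathbb E_P[N_{i,j}]\,\mathrm{kl}(p_{i,j},p'_{i,j})\ge\mathrm{kl}(\mathbb P_P(A),\mathbb P_{P'}(A)).$$

**Lemma 1.** *Let $P$ be fixed and $P'$ random, both of the form (2). Suppose that $\mathbb E(p'_{i,\omega}-p_{i,\omega})^2\le w$ for every entry, and that each arm is unbeaten in $P'$ with probability at most $1/2$. Then every $\delta$-correct algorithm has $\mathbb E_P[\tau]\ge\log(1/(4\delta))/(14w)$.*

*Proof.* Given $P'$, let $A$ be the event that the output is unbeaten in $P'$. Since $\mathbb P_{P'}(A)\ge1-\delta$,
$$\mathrm{kl}(\mathbb P_P(A),\mathbb P_{P'}(A))\ge(1-\mathbb P_P(A))\log(1/\delta)-\log2.$$
Now average over $P'$. The output under $P$ is independent of $P'$, so $\mathbb P_P(A)$ averages to at most $1/2$. By (3), $7w\,\mathbb E_P[\tau]\ge\frac12\log(1/\delta)-\log2$. ∎

**Proof of Theorem 1.** For $\delta\le1/8$, we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. It therefore suffices to apply Lemma 1 with $1/w=\Omega(h\rho n^2/\epsilon^2)$. All perturbations below have $|x_{i,\omega}|\le3\epsilon/k\le1/16$.

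*Case 1: $k/n\ge\rho/60$.* Let $P$ have $x=0$. To form $P'$, choose a strong arm and $k$ weak arms uniformly at random, and add $\epsilon/k$ to those $k$ entries. The chosen strong arm clearly beats all other arms. Lemma 1 applies with $w=\epsilon^2/(hmk)$.

In the remaining cases $\rho>60k/n$, and
$$\beta=\max\{\gamma,\epsilon/(nR)\}\in[\rho/3,1].$$
Put $L=1+\lceil1/\beta\rceil\le9/\rho$. Then $Lk\le m$. Also $18/\rho<0.3n\le\lfloor n/2\rfloor$, so $h\ge18/\rho\ge2L$.

Partition $V$ into groups $V_0,\dots,V_{L-1}$, each of size at least $\lfloor h/L\rfloor\ge\max\{2,h\rho/18\}$. Choose disjoint blocks $J_0,\dots,J_{L-1}\subseteq J$ of size $k$. To form $P'$, we will raise one uniformly random arm in each group by at most $2\epsilon/m$ against every weak arm. This gives
$$w\le\frac{72\epsilon^2}{h\rho m^2}.$$
It remains to choose $P$ so that every unraised strong arm is clearly beaten in $P'$.

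*Case 2: $\beta=\gamma$.* Let $u=\epsilon/((L-1)k)\ge\epsilon/m$. As in (1), set
$$x_{i,\omega}=-u\,\big((a-a')\bmod L\big)\qquad(i\in V_a,\ \omega\in J_{a'}),$$
and set $x=0$ outside the blocks. All strong arms have the same score. Raise the selected arms by $\epsilon/m$.

Compare the raised arm of $V_{a+1}$ with an unraised arm of $V_a$, taking indices modulo $L$. Their difference is $\epsilon/k+\epsilon/m$ on $J_{a+1}$, and at most $u$ in absolute value elsewhere. The full gap is $\epsilon$, and the partial gap on $J_{a+1}$ is at least $\epsilon$. Since $ku\le\gamma\epsilon$, condition 1 holds.

*Case 3: $\beta=\epsilon/(nR)$.* For $i\in V_a$ and $\omega\in J$, set
$$x_{i,\omega}=\frac\epsilon k\,\mathbf 1\{\omega\in J_1\cup\dots\cup J_a\}-\frac{2a\epsilon}m,$$
so that $\sum_\omega x_{i,\omega}=-a\epsilon$. Raise the selected arms by $2\epsilon/m$.

For $a<L-1$, the raised arm of $V_{a+1}$ exceeds an unraised arm of $V_a$ by $\epsilon/k$ on $J_{a+1}$ and agrees with it elsewhere. So condition 1 holds. An unraised arm of $V_{L-1}$ trails every arm of $V_0$ in score by at least $(L-1)\epsilon/(n-1)\ge R$. So condition 2 holds. ∎

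**Proof of Proposition 1.** Use the matrix $P$ of Case 2 with $L=h=\lfloor n/2\rfloor$, groups and blocks of size one, and $u=\epsilon/(L-1)\le5\epsilon/n$. The output is a strong arm with probability at least $1/2$. Hence, for some $a$, the event $A$ that the arm of $V_a$ is returned has $\mathbb P_P(A)\ge1/n$.

Form $P'$ by adding $u$ to the arm of $V_{a+1}$ on every block except $J_{a+1}$. This arm now has an exactly $1$-sparse victory over the arm of $V_a$, so $\mathbb P_{P'}(A)\le\delta$.

Let $Z$ be the running likelihood ratio of $P$ to $P'$, and let $N\le B$ count the duels of the modified arm. By (3), $Z^2(1+7u^2)^{-N}$ is a supermartingale under $P'$. Cauchy–Schwarz gives
$$n^{-2}\le\mathbb P_P(A)^2\le\delta\,e^{7u^2B}.$$
Since $\delta\le n^{-3}$, it follows that $7u^2B\ge\frac13\log(1/\delta)$. ∎

## B Proof of Upper Bound

We first establish two lemmas. For a Lipschitz function $\psi$, let $\ell(a)$ be its Lipschitz constant on the segment between $0$ and $a$, with $\ell(0)=0$.

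**Lemma 2.** *Let $0<\eta\le\sqrt n$, $\delta'\le1/2$ and $N=\lceil\log_2(4\sqrt n/\eta)\rceil$. There is a random schedule of $O(n\eta^{-2}N^2\log(nN)\log(1/\delta'))$ opponents, common to all arms, with the following property. For any pair $(i,j)$ and any Lipschitz $\psi$ on $[-1,1]$ with $\psi(0)=0$, the outcomes of $i$ and $j$ against this schedule give an estimate $\widehat\Psi$ such that, with probability at least $1-\delta'$,*
$$\Big|\widehat\Psi-\sum_\omega\psi(d_\omega)\Big|\le\eta\sqrt\Lambda,\qquad\Lambda=\sum_\omega\ell(d_\omega)^2.$$

*Proof.* Put $Q=512N/\eta^2$. For $s=1,\dots,N$, independently draw a uniform subset $A_s\subseteq[n]$ of size $n_s=\min\{n,\lceil nQ4^{-s}\rceil\}$. Duel the arm $\lceil2\cdot4^s\log(32nN)\rceil$ times with each member of $A_s$, using a fair coin for self-duels. Since $n_s4^s\le nQ+4^N\le2nQ$, this costs $O(nQN\log(nN))$ duels.

For the analysis, imagine these duels performed for all $\omega$, independently of the sets $A_s$. By Hoeffding's inequality, with probability at least $7/8$, all empirical differences satisfy $|\hat d_{s,\omega}-d_\omega|\le2^{-s}$. Condition on such outcomes. Put $a_{0,\omega}=0$ and
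$$a_{s,\omega}=\operatorname{sign}(\hat d_{s,\omega})\,(|\hat d_{s,\omega}|-2^{-s})_+ .$$
Then $a_{s,\omega}$ lies between $0$ and $d_\omega$, within $2^{1-s}$ of $d_\omega$. Consider the estimate
$$\sum_{s=1}^N\frac n{n_s}\sum_{\omega\in A_s}\big[\psi(a_{s,\omega})-\psi(a_{s-1,\omega})\big].$$
Its mean is $\sum_\omega\psi(a_{N,\omega})$, so its bias is at most $2^{1-N}\sqrt{n\Lambda}\le\eta\sqrt\Lambda/2$.

Each bracket is at most $4\cdot2^{-s}\ell(d_\omega)$ in absolute value. Term $s$ has variance zero if $n_s=n$. Otherwise its variance is at most $(n/n_s)\,16\cdot4^{-s}\Lambda\le16\Lambda/Q$. The total variance is therefore at most $\eta^2\Lambda/32$. By Chebyshev's inequality, a deviation above $\eta\sqrt\Lambda/2$ has probability at most $1/8$.

One copy of the estimate thus succeeds with probability at least $3/4$. Take the median of $O(\log(1/\delta'))$ independent copies. ∎

Our tests treat each opponent in one of two ways. They count its difference toward the partial gap and pay a fee $\mu$, or they ignore it and pay a quadratic penalty beyond a tolerance $\theta$. For $r,\mu>0$, $\theta\ge0$ and $c\in[1/2,1]$, put $x=(|a|-\theta)_+$ and
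$$\psi^c_{r,\theta,\mu}(a)=\max\{a+\theta+r-c\mu,\ -cx^2/r\},\qquad\pi(a)=\min\{\mu,\ x^2/r\}.$$

**Lemma 3.** *These functions have the following properties.*

1. $\psi^c_{2r,\theta+\theta',\mu}(a+a')\ge\psi^c_{r,\theta,\mu}(a)+\psi^c_{r,\theta',\mu}(a')$.
2. *Lowering $c$ by $\kappa$ raises $\psi^c_{r,\theta,\mu}(a)$ by at least $\kappa\pi(a)$.*
3. *If $\theta\le\mu/16$ and $r\le\mu/8$, then $\psi^c_{r,\theta,\mu}(0)=0$ and $\ell(a)^2\le12\pi(a)/r$.*

*Proof.* For part 1, let $x'=(|a'|-\theta')_+$. If both maxima on the right use the linear branch, the linear branch on the left exceeds their sum by $c\mu$. If both use the quadratic branch, apply
$$(|a+a'|-\theta-\theta')_+^2\le(x+x')^2\le2x^2+2x'^2.$$
If only one uses the quadratic branch, say the second, use the linear branch on the left together with
$$a'+\theta'+r\ge r-x'\ge-cx'^2/r.$$

Part 2 holds for each branch, and hence for their maximum.

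For part 3, suppose first that $x\le r$. Then the linear branch minus the quadratic branch is at most
$$2r+2\theta-c(\mu-r)\le3\mu/8-7\mu/16<0.$$
This shows that $\psi(0)=0$. It also shows that $x>r$ wherever the linear branch is active. At such points $\pi\ge r$, so the squared slope is $1\le\pi/r$.

Where the quadratic branch is active, $-cx^2/r\ge-x-c\mu$. Hence
$$x^2/r\le\mu+2x\le\mu+2r+x^2/(2r).$$
This gives $x^2/r\le3\mu$, and so $x^2/r\le3\pi$. The squared slope is at most $4x^2/r^2\le12\pi/r$. Since $\pi$ is nondecreasing in $|a|$, the bound on $\ell$ follows. ∎

**Proof of Theorem 2.** Every clear victory has full gap at least $\epsilon$. If $\rho>1/4$, the Borda reduction is therefore correct and has the stated cost, by Hoeffding's inequality. From now on assume $\rho\le1/4$.

**Step 1: The readings and the graphs.** Put
$$\kappa=\frac1{4(T+1)},\quad c_t=\frac12+(2t+1)\kappa,\quad\lambda=\frac\epsilon{16k},\quad r_t=\frac{2^{-t}\lambda}8,\quad z_t=\frac{2^{-t/2}}{64\sqrt\rho}.$$
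The candidate partial gaps at level $t$ are
$$Y_t=\{\epsilon,\ 2\epsilon,\ 3\epsilon,\dots,\ 2^{T-t}\lceil n/\epsilon\rceil\epsilon\},$$
and a candidate $y$ has tolerance $\theta(y)=\rho y/k$. The possible fees are $\lambda,2\lambda,4\lambda,\dots$, up to the first that is at least $16\theta(\max Y_0)$. A fee $\mu$ is *admissible for $y$* if $\mu\ge16\theta(y)$.

Reading arm $i$ at level $t$ has two parts.

- Estimate $(n-1)s_i$ to within $\epsilon z_t/10$ by the Borda reduction. Let $\hat b_t(i,j)$ be the estimate for $i$ minus the estimate for $j$.
- Run the schedule of Lemma 2 with $\eta_t=\kappa\sqrt{r_t\epsilon/12}\le\sqrt n$.

For $y\in Y_t$ and admissible $\mu$, let $\Psi_t^c=\sum_\omega\psi^c_{r_t,\theta(y),\mu}(d_\omega)$. Let $\widehat\Psi_t$ be the estimate of $\Psi_t^{c_t}$ given by Lemma 2.

Regard the readings of all arms at all levels as drawn in advance, with the algorithm paying only for those it uses. The number of tuples $(t,i,j,y,\mu)$ is polynomial in $n+1/\epsilon$. By a union bound, we can make all estimates accurate simultaneously with probability at least $1-\delta$. One reading at level $t$ then costs
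$$\tilde O\Big(2^t\,\frac{\rho n^2+nk}{\epsilon^2}\log\frac1\delta\Big)=\tilde O\big(2^tW\log(1/\delta)\big).\tag{4}$$
The rest of the proof takes place on this event.

Define
$$\sigma_t(i,j)=8k\big(\hat b_t(i,j)/\epsilon+z_t^2-z_t\big).$$
Informally, this is the number of opponents that the pair may count. It satisfies
$$\sigma_t(i,j)\ge8k\big(\Delta_{i,j}([n])/\epsilon-\tfrac12\big),\qquad\sigma_t(i,l)\ge\sigma_{t+1}(i,j)+\sigma_{t+1}(j,l).\tag{5}$$
The first inequality follows from $z^2-6z/5\ge-1/2$. For the second, note that $\hat b_{t+1}(i,j)+\hat b_{t+1}(j,l)=\hat b_{t+1}(i,l)$. This differs from $\hat b_t(i,l)$ by at most $(1+\sqrt2)\epsilon z_{t+1}/5$, whereas
$$(z_t^2-z_t)-2(z_{t+1}^2-z_{t+1})=(2-\sqrt2)z_{t+1}\ge(1+\sqrt2)z_{t+1}/5 .$$

Now put
$$F_t^c(i,j;y,\mu)=\Psi_t^c+(\mu-\lambda)\,\sigma_t(i,j)-cy/4,$$
and let $\widehat F_t$ be $F_t^{c_t}$ with $\widehat\Psi_t$ in place of $\Psi_t^{c_t}$. Write $\Pi=\sum_\omega\pi(d_\omega)$. By Lemma 2 and Lemma 3(3), the estimation error is at most $\kappa\sqrt{\epsilon\Pi}\le\kappa\Pi+\kappa y/4$. Lemma 3(2) then gives
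$$F_t^{c_t+\kappa}\le\widehat F_t\le F_t^{c_t-\kappa}.\tag{6}$$

We put $(i,j)$ in $G_t$ if either of the following holds:

- **(a)** $\sigma_t(i,j)\ge k/\rho$;
- **(b)** $\sigma_t(i,j)\ge0$, and some $y\in Y_t$ has $\widehat F_t(i,j;y,\mu)\ge0$ for every admissible $\mu$.

**Step 2: The graphs form a ladder.**

*Property (L1).* If $s_i-s_j\ge R$, then $\Delta_{i,j}([n])\ge nR/2\ge\epsilon/(2\rho)$. By (5), $\sigma_t(i,j)\ge4k/\rho-4k\ge k/\rho$, so (a) holds.

Suppose instead that condition 1 holds with $D=\Delta_{i,j}(\Omega)$. By (5), $\sigma_t(i,j)\ge4k$. Take $y=\epsilon\lceil D/\epsilon\rceil$, which lies in $Y_t\cap[D,2D]$.

Enlarge $\Omega\cup\{i,j\}$ by the $k$ remaining indices with the largest $|d_\omega|$, or by all of them if fewer remain. The resulting set has at most $4k$ elements. On this set, $d$ sums to at least $(1-\gamma)D\ge3D/4$, and $\psi^1(d_\omega)\ge d_\omega-\mu$. Outside it, $|d_\omega|\le\gamma D/k\le\theta(y)$, so $\psi^1(d_\omega)\ge0$. Since $c_t+\kappa\le1$, inequality (6) gives
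$$\widehat F_t\ge F_t^1\ge\tfrac34D-4k\mu+4k(\mu-\lambda)-\tfrac12D=\tfrac14(D-\epsilon)\ge0$$
for every admissible $\mu$. So (b) holds.

*Property (L2).* Let $(i,j),(j,l)\in G_{t+1}$. Both arcs have $\sigma_{t+1}\ge0$. By (5), $\sigma_t(i,l)\ge0$, and $(i,l)$ satisfies (a) if either arc does.

Otherwise, let $y$ and $y'$ witness (b) for the two arcs. Then $y+y'\in Y_t$, and a fee admissible for $y+y'$ is admissible for both $y$ and $y'$. Put $c=c_t+\kappa=c_{t+1}-\kappa$. Row differences add, so (5), (6) and Lemma 3(1) give
$$\widehat F_t(i,l;y+y',\mu)\ge F_t^c(i,l;y+y',\mu)\ge F_{t+1}^c(i,j;y,\mu)+F_{t+1}^c(j,l;y',\mu)\ge0.$$

*Property (L3).* We have $\sigma_0(i,i)\le8kz_0^2=k/(512\rho)$, so (a) fails. For any $y$, the smallest admissible fee satisfies $\mu-\lambda\le32\theta(y)$. Since $\widehat\Psi_0=0$ for the pair $(i,i)$, this fee gives $\widehat F_0\le y/16-y/8<0$. So (b) fails.

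Finally, replace $G_t$ by $G_0\cap\dots\cap G_t$. This preserves (L1)–(L3) and makes the graphs nested.

**Step 3: Every split is correct.** This step and the next use only the ladder. Reversing all arcs together with $\succ$ preserves Definition 2.

By nesting and (L2), a closed walk of length $p$ in $G_{t+1}$ yields one of length $\lceil p/2\rceil$ in $G_t$. By (L3), $G_{t_0}$ therefore has no closed walk of length between $1$ and $2K^2$. So the outward and inward balls of radius $K^2$ around $v$ share only $v$, and the chosen orientation has
$$|B_{K^2}|\le(|U|+1)/2\le3|U|/4.$$
A suitable $a$ exists, since otherwise $|B_{K^2}|>2^K>n$.

In this orientation, we claim that the loop maintains $|M|<2^{q-1}$ and
$$f(j)\le f(i)+1\quad\text{whenever } i\succ j \text{ in } U,\text{ or } (i,j)\in G_t\cap M^2.\tag{7}$$
Both statements hold initially. Consider a pass of the loop. Since $M$ is nonempty, $q\ge2$.

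Take a shortest path in $H$ from $\{f=0\}$ to $\{f=q+1\}$, if one exists. Its interior vertices $v_1,\dots,v_p$ lie in $M$, with $f(v_1)=1$ and $f(v_p)=q$. Consecutive interior vertices are joined in $G_{t+1}$. By (L2) and (7), $f(v_{s+2})\le f(v_s)+1$. Hence
$$q-1\le\lceil(p-1)/2\rceil\le p/2,$$
and so $g\ge2q-1$ on $\{f=q+1\}$.

It follows that the windows $\{1\le g\le q-1\}$ and $\{q\le g\le2q-2\}$ are disjoint subsets of $M$. The new band is the smaller window, so it has at most $|M|/2$ arms. Arms in the bottom layer stay in the bottom layer, and arms in the top layer stay in the top layer.

By (7), (L1) and nesting, $H$ contains every clear victory in $U$ and every arc of $G_{t+1}\cap M^2$. Along an arc of $H$, the distance $g$ increases by at most one, and so does the new $f$. This restores (7) and proves the claim.

The loop therefore ends after fewer than $K$ passes, with $q\ge1$ and $t\le T$. At that point $f$ takes only the values $0$ and $q+1\ge2$. By (7), no arm of $S$ clearly beats an arm of $U\setminus S$, or the reverse if the arcs were reversed. Moreover, $B_a\subseteq S\subseteq B_{a+K}$, so $1\le|S|\le3|U|/4$. By induction, the returned ranking is consistent.

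**Step 4: Sample complexity.** Count a reading at level $t$ as $2^t$ units. The initial readings cost $O(|V|K^2)$ units.

In a split, the band starts with at most $|B_a|\le|S|$ arms. Pass $s=0,1,\dots$ reads at most $2^{-s}|S|$ arms at level $t_0+s+1$. The split thus costs at most $K2^{t_0+1}|S|\le8K^3|S|$ units. Because $|S|\le3|U|/4$, each arm belongs to $S$ in at most $\log_{4/3}n$ splits. The total is $O(|V|K^4)$ units, and (4) completes the proof. ∎

## C Proof of Theorem 3

Keep $\kappa$ and $c_t$ as above, and now set $r_t=2^{-t}/6$. Write $a_-=(-a)_+$. For $r\le1/6$ and $c\in[1/2,1]$, define
$$\psi_r^c(a)=\max_{u\ge0}\big\{(2-c)u^2-c(a-u)^2/r\big\},\qquad\pi(a)=a_+^2+a_-^2/r .$$
Put $A=2-c$ and $B=c/r\ge2A$. The maximizer is $u=Ba_+/(B-A)\ge a_+$, and
$$\psi_r^c(a)=\frac{AB}{B-A}\,a_+^2-Ba_-^2,\qquad1\le\frac{AB}{B-A}\le3 .$$

The three properties of Lemma 3 hold again.

1. Adding the maximizers for $a$ and $a'$ gives $\psi_{2r}^c(a+a')\ge\psi_r^c(a)+\psi_r^c(a')$. Here we use $(u+u')^2\ge u^2+u'^2$ and, for the residuals, $(w+w')^2\le2w^2+2w'^2$.
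2. Keeping the maximizer fixed shows that lowering $c$ by $\kappa$ gains at least $\kappa\pi(a)$.
3. The explicit formula gives $\psi_r^c(0)=0$ and $\ell(a)^2\le36a_+^2+4a_-^2/r^2\le12\pi(a)/r$.

Read an arm at level $t$ by Lemma 2 with $\eta_t=\kappa\epsilon\sqrt{r_t/12}$. After a union bound over pairs and levels, this costs $\tilde O(2^tn\epsilon^{-2}\log(1/\delta))$ duels. Put
$$F_t^c(i,j)=\sum_\omega\psi_{r_t}^c(d_\omega)-c\epsilon^2,$$
and let $\widehat F_t$ be the resulting estimate of $F_t^{c_t}$. Its error is at most $\kappa\epsilon\sqrt\Pi\le\kappa\Pi+\kappa\epsilon^2$, so (6) holds.

Let $G_t=\{(i,j):\widehat F_t(i,j)\ge0\}$. If $i$ $\epsilon$-dominates $j$, then $F_t^1\ge\|d\|_2^2-\epsilon^2\ge0$, which gives (L1). Property (L2) follows from (6) and property 1, as before. Property (L3) holds because $\widehat F_0(i,i)=-c_0\epsilon^2<0$. After making the graphs nested, Steps 3 and 4 of Appendix B give the upper bound.

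For the lower bound, use Case 1 of Appendix A with $k=1$ and $h=\lfloor n/2\rfloor$. The raised arm $\epsilon$-dominates every other arm. The proof of Lemma 1 therefore applies with $w=\epsilon^2/(hm)$. ∎
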